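\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Algo}{Algorithm}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}\sloppy
\title{On the Burn-in of Adaptive Metropolis and Differential Evolution
Samplers for Well-Conditioned Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the burn-in of two adaptive Markov chain Monte Carlo algorithms
grows with the dimension $d$. The target is any density $e^{-U}$ whose Hessian
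$\nabla^2U$ lies between two fixed positive multiples of the identity. The
proposals carry a fixed isotropic regularization, and the start has energy
within $O(d)$ of the minimum. For every such target, the Adaptive Metropolis
algorithm needs exactly of order $d^{5/2}/\delta$ steps before its total
variation error stays below $\delta$, when $d$ is large and $\delta$ lies
between $e^{-d^c}$ and a small constant. We also compute the leading term of the
bias responsible for this. A differential evolution sampler with a Gaussian
random scale, which resamples two of its own past states and uses the same
formula for the proposal covariance, needs only $O(d^2\log^2(d/\delta)/\delta)$
steps. Gaussian targets show that our error bound for this sampler is sharp up
to logarithms, when its step parameter exceeds one.
\medskip

\noindent{\it MSC2020 subject classifications:} Primary 65C05, 65C40;
Secondary 60J22.
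\end{abstract}

\section{Introduction}

An adaptive Markov chain Monte Carlo (AMCMC) algorithm tunes its transition
kernel using samples that it has already produced. The kernel then becomes
correlated with the current state. As a result the target distribution $\pi$ is
no longer preserved, even when each individual kernel preserves it, and a user
needs to know how long to wait for this error to disappear.

We address this question for two algorithms on $\R^d$. The {\it Adaptive
Metropolis} (AM) algorithm of Haario, Saksman and Tamminen \cite{HST} draws
Gaussian increments whose covariance is the regularized sample covariance of
the past. {\it Differential evolution} (DE) with sampling from the past, due to
ter Braak and Vrugt \cite{tBV}, draws two past states and moves along their
difference. In the version studied here, the two proposal covariances are the
same function of the history.

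Ergodicity of AM in fixed dimension is well understood \cite{HST,SV,FMP}.
Convergence rates for AMCMC with a finite-dimensional parameter were obtained by
Andrieu and Atchad\'e \cite{AA} and by Brown and Rosenthal \cite{BR}. Our
starting point is the work of Atchad\'e and Wang \cite{AW}. They showed that
importance resampling from the past of an auxiliary chain converges at rate
$1/n$, and in general no faster. They also noted that such a rate does not give
a burn-in time, since the constant is unknown. Lower bounds in terms of problem
size were proved by Schmidler and Woodard \cite{SW}, from bottlenecks of
multimodal targets, and finite sample bounds for the equi-energy sampler by
Pillai and Smith \cite{PS}. For well-conditioned log-concave targets, the
non-adaptive random walk Metropolis chain mixes in $O(d\log d)$ steps from a
feasible start \cite{ALPW}. Hird, Maire and Negrea \cite{HMN} analyze schemes
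that first learn a preconditioner and then apply it. None of these works
determines the dimension dependence of AM or DE.

Let $\cL_{X_n}$ be the law of the $n$th iterate, and define the burn-in time
\[
t(\delta)=\inf\{n:\TV{\cL_{X_k}-\pi}\le\delta\text{ for all }k\ge n\}.
\]
Under Assumptions A1 and A2 below, we prove that for large $d$ and
$e^{-d^c}\le\delta\le c$,
\begin{equation}\label{eq:main}
\frac{c\,d^{5/2}}\delta\le t_{\rm AM}(\delta)\le\frac{C\,d^{5/2}}\delta,
\qquad
t_{\rm DE}(\delta)\le\frac{C\,d^2\log^2(d/\delta)}\delta .
\end{equation}
The lower bound holds for {\it every} target in the class. No product
structure, symmetry or third derivative is assumed, and the algorithms involve
no truncation or reprojection. Thus, at a small fixed accuracy, replacing the
sample covariance by a noisy estimate built from one pair of past states
shortens the burn-in by a factor of at least $c\sqrt d/\log^2d$. We also obtain
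the leading $1/n$ term of the bias of AM for an explicit test function,
averaged over a short block of iterates. For DE we prove a lower bound that
matches up to logarithms, but only for Gaussian targets and step parameter
$\ell>1$. All constants depend on the Hessian bounds and on the tuning
parameters, and we do not track this dependence.

Here is a heuristic for the two exponents. The last $d$ or so iterates point in
nearly the same direction as the current state. In AM they inflate the proposal
variance in that direction by a relative amount $d^2/n$ at every step, which
pulls the chain inwards by the same relative amount. This is visible in total
variation until it falls below the relative width $d^{-1/2}$ of the shell that
carries $\pi$. In DE a recent iterate is drawn with probability $d/n$ per step.
It then displaces the chain by about one shell width, and the displacement
lasts about $d$ steps.

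Section~\ref{sec:notation} defines the algorithms. Section~\ref{sec:DE} proves
two lemmas common to both and treats DE. Section~\ref{sec:AM} treats AM.

\subsection{Notation}\label{sec:notation}
Fix positive constants $m,L,K_0,\ell,\kappa$ and put $h=\ell^2/d$. The
following assumptions are in force throughout.
\begin{itemize}
\item[{\bf A1}] $\pi({\rm d}x)\propto e^{-U(x)}{\rm d}x$, where
$U\in C^2(\R^d)$ and $mI\le\nabla^2U\le LI$.
\item[{\bf A2}] $U(X_1)-\min U\le K_0d$ almost surely.
\end{itemize}
Write $\Delta(x,\xi)=U(x+\xi)-U(x)$ and $\alpha(t)=1\wedge e^{-t}$. Let
$\F_n=\sigma(X_1,\dots,X_n)$ and
\[
\bar X_n=\frac1n\sum_{k=1}^nX_k,\quad M_n=\frac1n\sum_{k=1}^nX_kX_k^\top,\quad
S_n=M_n-\bar X_n\bar X_n^\top,\quad \Sigma_n=S_n+\kappa I.
\]
At step $n$ both algorithms draw an increment $\xi_n$. They set
$X_{n+1}=X_n+\xi_n$ with probability $\alpha(\Delta(X_n,\xi_n))$, and
$X_{n+1}=X_n$ otherwise.

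\begin{Algo}[DE]
Draw $I_n,I_n'$ uniformly from $\{1,\dots,n\}$, $G_n\sim\cN(0,1)$ and
$\zeta_n\sim\cN(0,I)$, all independently, and set
$\xi_n=\sqrt{h/2}\,G_n(X_{I_n}-X_{I_n'})+\sqrt{\kappa h}\,\zeta_n$.
\end{Algo}
\begin{Algo}[AM]
Given $\F_n$, draw $\xi_n\sim\cN(0,h\Sigma_n)$.
\end{Algo}
Algorithm 2 is that of \cite{HST}, with adaptation from the first step.
Algorithm 1 is a single-chain version of the parallel direction update of
\cite{tBV}, without thinning. Its scale is Gaussian rather than constant, as in
the walk move of \cite{GW}, and our proofs use this. In both algorithms the
conditional law of $\xi_n$ has covariance $h\Sigma_n$. It is a mixture of
centered Gaussian laws with covariances at least $\kappa hI$.

The letters $C,c$ denote positive constants that depend only on
$m,L,K_0,\ell,\kappa$ and may vary. In all statements, $d$ exceeds such a
constant. The symbol $o(1)$ refers to $d\to\infty$, uniformly in $U$, in time,
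and in any history on which we condition. A quantity is {\it negligible} if it
is $O(e^{-d^c})$. The operator, Frobenius and nuclear norms of a matrix are
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_p$ is an $L^p$
norm. The standard normal distribution function is $\Phi$. The density
$\varphi_{r,\sigma}$ of $\cN(r,\sigma^2)$ satisfies
\begin{equation}\label{eq:flip}
\varphi_{r,\sigma}(t)=e^{2tr/\sigma^2}\varphi_{r,\sigma}(-t).
\end{equation}

Both algorithms commute with translations, so we assume that $\pi$ has mean
zero and that $\min U=0$. Then $|x|^2\le C(U(x)+d)$ and
$2mU\le|\nabla U|^2\le2LU$. The covariance $\Gamma$ of $\pi$ satisfies
$L^{-1}I\le\Gamma\le m^{-1}I$. We put
$J=\pi(\nabla^2U)=\pi(\nabla U\nabla U^\top)$. We use three standard
consequences of A1; see \cite{BGL}.
\begin{itemize}
\item {\it Poincar\'e:} $\|f-\pi(f)\|_p\le C_p\|\nabla f\|_p$ for
$2\le p<\infty$.
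\item {\it Concentration:} $\pi(f\ge\pi(f)+t)\le e^{-mt^2/2}$ for
$1$-Lipschitz $f$ and $t\ge0$.
\item {\it Isoperimetry:} the isoperimetric profile of $\pi$ is at least
$\mathcal I(v)=\sqrt m\,\varphi_{0,1}(\Phi^{-1}(v))$.
\end{itemize}

\section{Differential evolution MCMC}\label{sec:DE}

\subsection{Convergence rate of DE}
The first two lemmas hold for both algorithms. The first says that adaptation
does not drive the process away.

\begin{Lem}\label{lem:stable}
There are a constant $B$ and a stopping time $N$ with
$\PP(N<\infty)\le2e^{-d}$ such that $\tr M_n\le Bd$ for $n<N$, and
$\E[e^{U(X_n)/2}\ind{n\le N}]\le e^{Bd/4}$ for all $n$.
\end{Lem}

We enlarge $B$ so that $B\ge4$ and $\pi(U>Bd)\le e^{-d}$. Call a time $s$
{\it regular} if $s<N$ and $U(X_s)\le Bd$. This event belongs to $\F_s$ and has
probability at least $1-3e^{-d}$. The {\it frozen kernel} at time $s$ is the
Metropolis kernel $P$ whose increment density $q$ is that of $\xi_s$ given
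$\F_s$. Its Dirichlet form is $\cE(f)=\pi(f(I-P)f)$.

\begin{Lem}\label{lem:frozen}
At a regular time, $P$ is positive semidefinite on $L^2(\pi)$ and
$\cE(f)\ge(c/d)\Var_\pi f$. There is $t_0=\lceil Cd\rceil$ such that, if
$U(x)\le Bd$, $t\ge t_0$ and $A$ is a Borel set, then
\begin{align}
P^t(x,A)&\le C\exp(Cde^{-ct/d})\,\pi(A)^{1/2}+e^{-d},\label{eq:warm}\\
\TV{P^t(x,\cdot)-\pi}&\le d^Ce^{-ct/d}+e^{-d}.\label{eq:mix}
\end{align}
\end{Lem}

\begin{Thm}\label{thm:DE}
For Algorithm 1 and all $n\ge2$,
\[
\TV{\cL_{X_n}-\pi}\le\frac{Cd^2\log^2n}n+4e^{-d}.
\]
\end{Thm}

\begin{Rem}
Suppose that adaptation is stopped at any deterministic time, in either
algorithm. By the two lemmas, $Cd\log(d/\delta)$ further steps give accuracy
$\delta+4e^{-d}$. The longer times in \eqref{eq:main} therefore come from
continuing to adapt, and not from poor proposals.
\end{Rem}

\subsection{Proofs of Lemmas \ref{lem:stable}, \ref{lem:frozen} and
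Theorem \ref{thm:DE}}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Write $U_n=U(X_n)$ and $\bar U_n=n^{-1}\sum_{k\le n}U_k$. Let
$N=\inf\{n:\bar U_n>Kd\}$, where $K\ge2K_0$ is a large constant. In this proof
$C$ and $c$ do not depend on $K$. We choose $K$ first and then take $d$ large,
so $o(1)$ may depend on $K$. For $n<N$,
\[
\tr M_n\le CKd,\qquad b_n:=\E(|\xi_n|^2\mid\F_n)=h\tr\Sigma_n\le CK.
\]
Let $\eta\in(0,1/2)$ be a small constant, chosen in Step 2 independently of
$K$. Call $n$ {\it high} if $n<N$ and $U_n\ge(1-\eta)Kd$.

{\it Step 1: drift at high times.} Put $\Delta=\Delta(X_n,\xi_n)$ and
$\vartheta(t)=\alpha(t)(e^{t/2}-1)$. The function $\vartheta$ is bounded and
Lipschitz, and
\[
D_n:=\E(e^{(U_{n+1}-U_n)/2}\mid\F_n)-1=\E(\vartheta(\Delta)\mid\F_n)\le1/4.
\]
Let $n$ be high. Write $\xi_n=\xi^\circ+\sqrt{\kappa h}Zv$, where $v$ is the
unit vector along $\nabla U(X_n)$ and $Z\sim\cN(0,1)$ is independent of
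$\xi^\circ$. Since $\nabla U$ is Lipschitz,
$\Delta=\Delta(X_n,\xi^\circ)+\sigma Z+o(1)$ in conditional $L^1$, where
\[
\sigma^2=\kappa h|\nabla U(X_n)|^2\ge2m\kappa\ell^2U_n/d\ge m\kappa\ell^2K.
\]
By \eqref{eq:flip}, for every real $r$,
\[
\E\vartheta(r+\sigma Z)=\int_0^\infty(1-e^{-t/2})
\big(e^{t(2r/\sigma^2-1/2)}-1\big)\varphi_{r,\sigma}(-t)\,{\rm d}t .
\]
If $r\le\sigma^2/8$, this is at most $-c\,\PP(r+\sigma Z\le-1)$. If
$r>\sigma^2/8$, then $r+\sigma Z\ge\sigma^2/16$ outside an event of probability
at most $e^{-\sigma^2/512}$, and $\vartheta(t)\le e^{-t/2}$. In both cases,
\[
\E\vartheta(r+\sigma Z)\le3e^{-\sigma^2/512}-c\,\PP(r+\sigma Z\le-1).
\]
Set $c_1=m\kappa\ell^2/512$ and $a=4e^{-c_1K}$. At high times we obtain
\begin{equation}\label{eq:drift}
D_n\le a-cp_n,\qquad p_n:=\PP(\Delta\le-2\mid\F_n).
\end{equation}

{\it Step 2: the drift is negative at most high times.} We use
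$\Delta\le\nabla U(X_n)\cdot\xi_n+L|\xi_n|^2/2$.

For DE, condition on $|G_n|\le K^{-1/2}$. Then $\E|\xi_n|^2\le C$, and
$\nabla U(X_n)\cdot\xi_n\le-\sigma$ with probability at least $\Phi(-1)/2$.
Since $\sigma$ is large, Markov's inequality gives $p_n\ge cK^{-1/2}$ at every
high time.

For AM, the set $A=\{\xi:\nabla U(X_n)\cdot\xi\le0,\ |\xi|^2\le2b_n\}$ has
conditional probability at least $1/4$. Suppose that $w$ satisfies
$\nabla U(X_n)\cdot w\ge2Lb_n+3$ and $L|w|^2\le1$. Then $\Delta\le-2$ on $A-w$.
A Gaussian change of measure and the Cauchy--Schwarz inequality give
\[
p_n\ge\tfrac1{16}\exp\big(-w^\top(h\Sigma_n)^{-1}w\big).
\]
First take $w=(2Lb_n+3)\nabla U(X_n)/|\nabla U(X_n)|^2$. Then $|w|=o(1)$ and
$w^\top(h\Sigma_n)^{-1}w\le(2Lb_n+3)^2/\sigma^2$. For small $\eta$ and a large
constant $C_1\ge1$, this is at most $c_1K/2$ whenever
$\tr S_n\le4\eta Kd/m$ or $U_n\ge C_1Kd$.

In the remaining case, put $y_n=X_n-\bar X_n$ and
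$\gamma_n=y_n^\top\Sigma_n^{-1}y_n$. Strong convexity gives
$U(\bar X_n)\le\bar U_n-\frac m2\tr S_n\le(1-2\eta)Kd$. Hence
\[
\nabla U(X_n)\cdot y_n\ge U_n-U(\bar X_n)\ge\eta Kd.
\]
Take $w=(2Lb_n+3)y_n/(\eta Kd)$. Then $|w|=o(1)$ and
$w^\top(h\Sigma_n)^{-1}w\le C\gamma_n/d$.

Call a high time of AM {\it bad} if $U_n<C_1Kd$ and $\gamma_n>\sqrt Kd$. For DE
no time is bad. We have shown that $p_n\ge ce^{-c_1K/2}$ at all high times that
are not bad. For large $K$, \eqref{eq:drift} therefore gives
\begin{equation}\label{eq:goodbad}
D_n\le-a+2a\ind{n\text{ is bad}}\qquad\text{at every high time }n.
\end{equation}

We count bad times by the determinant argument of \cite{LW}. Since
$k\Sigma_k\ge(k-1)\Sigma_{k-1}+y_ky_k^\top$,
\[
\gamma_k/k\le\log\det(k\Sigma_k)-\log\det((k-1)\Sigma_{k-1}).
\]
Also $\kappa^d\le\det\Sigma_k\le(CK)^d$ for $k<N$, and $\gamma_1=0$. Summing
over dyadic blocks gives $\sum_{k\le n}\gamma_k\le Cnd\log K$ for $n<N$. So at
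most $CnK^{-1/2}\log K$ of the first $n$ times are bad.

{\it Step 3: very large energies.} Times with $U_n\ge C_1Kd$ are not bad. Thus,
for $n<N$,
\[
\E(e^{U_{n+1}/2}\mid\F_n)\le(1-a)e^{U_n/2}+\tfrac54e^{C_1Kd/2}.
\]
By induction, $\E[e^{U_n/2}\ind{n\le N}]\le e^{C_1Kd}$. This is the moment
bound of the lemma, once $B\ge4C_1K$.

Let $H_k=e^{(U_k-6C_1Kd)/4}\ind{k\le N}$. Then $H_1\le e^{-d}$ and
$\E H_k^2\le e^{-2d}$. By Jensen's inequality,
$\E(H_{k+1}\mid\F_k)\le(1-a/2)H_k+e^{-d}$, and so
\[
\frac a2\sum_{k\le n}H_k\le2ne^{-d}+\sum_{k=2}^n\big(H_k-\E(H_k\mid\F_{k-1})\big).
\]
By the H\'ajek--R\'enyi inequality for martingales, the last sum exceeds $an/4$
for some $n$ with probability at most
$16a^{-2}\sum_kk^{-2}\E H_k^2\le e^{-d}$. Outside this event,
\begin{equation}\label{eq:excess}
\sum_{k\le n}(U_k-6C_1Kd)_+\le4\sum_{k\le n}H_k\le4n\qquad\text{for all }n\le N.
\end{equation}

{\it Step 4: conclusion.} Let $\psi$ vanish on $(-\infty,(1-\eta)Kd]$. Let
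$\psi'$ rise linearly to $1/2$ over the next interval of length $d$, and equal
$1/2$ afterwards. Put $\theta_k=2\psi'(U_k)\in[0,1]$ and
$\delta_k=(U_{k+1}-U_k)\vee(-d^{1/4})$. On $\{\delta_k\le d^{1/4}\}$,
\[
\psi(U_{k+1})-\psi(U_k)\le\theta_k\delta_k/2+d^{-1/2}.
\]
By the acceptance rule, the event $\{\delta_k>d^{1/4}\}$ contributes at most
$e^{-d^{1/4}/2}$ to $\E(e^{\psi(U_{k+1})-\psi(U_k)}\mid\F_k)$. Since
$\E(e^{\delta_k/2}\mid\F_k)\le1+D_k+o(1)$, Jensen's inequality gives
\[
\E(e^{\psi(U_{k+1})-\psi(U_k)}\mid\F_k)\le\exp(\theta_kD_k+a/K).
\]
Apply the maximal inequality for nonnegative supermartingales, and use
\eqref{eq:goodbad} and $\psi(U_1)=0$. Outside an event of probability $e^{-d}$,
for all $n\le N$,
\begin{equation}\label{eq:count}
\psi(U_n)+a\sum_{k<n}\theta_k\le d+CanK^{-1/2}\log K.
\end{equation}

Suppose that \eqref{eq:excess} and \eqref{eq:count} hold and $N<\infty$. Then
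$U_N>Kd$, so $\psi(U_N)\ge2d$. Now \eqref{eq:count} gives $N\ge d$ and
$\sum_{k<N}\theta_k\le CNK^{-1/2}\log K$. Since $\theta_k=1$ whenever
$U_k\ge(1-\eta)Kd+d$, \eqref{eq:excess} yields
\[
\bar U_N\le(1-\eta)Kd+d+6C_1Kd\big(d^{-1}+CK^{-1/2}\log K\big)+4<Kd.
\]
This contradicts the definition of $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
The kernels $q(y-x)$ and $\pi(x)\wedge\pi(y)$ are positive semidefinite. Hence
so is their product, and so is $P$. The law $q$ is symmetric with second moment
at most $C$, so $\Delta(x,\xi)\le C$ with probability at least $1/4$. The
acceptance probability is therefore at least a constant $\alpha_0>0$, at every
$x$.

We use the following results of \cite[Section 1.1, Corollary 16 and Lemmas
5--7]{ALPW}.
\begin{itemize}
\item[(a)]
$\TV{P(x,\cdot)-P(y,\cdot)}\le\TV{q(\cdot-x)-q(\cdot-y)}+1-\alpha_0$.
\item[(b)] If the left side of (a) is at most $1-\varepsilon$ whenever
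$|x-y|\le r$, then the conductance profile of $P$ satisfies
$\Psi(v)\ge\frac\varepsilon4\min\{1,r\mathcal I(v/2)/v\}$ for $v\le1/2$.
\item[(c)] The spectral gap is at least $\Psi(1/2)^2/2$. A probability density
$f$ with $\chi=\Var_\pi f>0$ satisfies
$\cE(f)\ge\frac\chi4\Psi(\frac4\chi\wedge\frac12)^2$.
\end{itemize}
Here we may take $\varepsilon=\alpha_0/2$ and $r=\alpha_0\sqrt{\kappa h}$. This
gives the gap $c/d$. By positivity it also gives
\begin{equation}\label{eq:nash}
\Var_\pi(Pf)\le\chi-\cE(f)\le\chi\big(1-c\min\{1,d^{-1}\log(2+\chi)\}\big).
\end{equation}

Choose $t_0=\lceil Cd\rceil$ so that, with probability at least $1-e^{-d}$, at
least $d$ of the first $t_0$ proposals are accepted. A move from $x$ to $y$ is
accepted with probability at most $\pi(y)/\pi(x)$, and these ratios telescope.
So each pattern with $j\ge d$ acceptances contributes to $P^{t_0}(x,\cdot)$ a
measure whose density with respect to $\pi$ is at most
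$\sup q^{*j}/\pi(x)\le(\kappa hj)^{-d/2}e^{Cd}\le e^{Cd}$. There are at most
$2^{t_0}$ patterns. Hence $P^{t_0}(x,\cdot)$ is within $e^{-d}$ in total
variation of a law $f\pi$ with $f\le e^{Cd}$.

Let $\chi_t=\Var_\pi(P^tf)$. By \eqref{eq:nash}, both $\log_+\chi_t$ and
$\chi_t$ contract by a factor $1-c/d$ at each step. The first contraction and
the Cauchy--Schwarz inequality give \eqref{eq:warm}. It also shows that
$\chi_t\le e$ after $Cd\log d$ steps. The second contraction then gives
\eqref{eq:mix}, which is trivial at earlier times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DE}]
We couple with a frozen chain, as in \cite{RR}. We may assume $n\ge d^2$.
Choose $T=\lceil Cd\log n\rceil$ so that the first term of \eqref{eq:mix} is at
most $n^{-2}$ at $t=T$. Then $T\le n/4$. Let $s=n-T$, and let $E_0$ be the event
that all indices drawn at steps $s,\dots,n-1$ are at most $s$. It is independent
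of $\F_s$, and $\PP(E_0^c)\le2T^2/n$. Given $\F_s$ and $E_0$, the process moves
with the frozen kernel at time $s$. If $s$ is regular, \eqref{eq:mix} applies.
\end{proof}

\subsection{An example on the lower bound}
\begin{Thm}\label{thm:DElower}
Suppose in addition that $\pi$ is Gaussian and $\ell>1$. For Algorithm 1 and
$d^2\log^2d\le n\le e^{cd}$,
\[
\TV{\cL_{X_n}-\pi}\ge\frac{d^2}{n(\log n)^C}.
\]
\end{Thm}
\begin{proof}
We show that resampling a recent state puts too much mass at low energies. Take
$T$ as in the last proof. Put $s=n-2T$, condition on $\F_s$ with $s$ regular,
and define $E_0$ as before. Then $\PP(E_0)\ge e^{-8T^2/n}\ge c$. For a large
constant $C_2$, set
\[
g^2=C_2\log\log n,\quad r=\tfrac{1+\ell}2g,\quad w=\lfloor d/g^{13}\rfloor,
\quad A=\{U\le d/2-r\sqrt{d/2}\}.
\]
The lower tail bound for the chi-square law gives $\pi(A)\le e^{-r^2/2}$. Hence
\begin{equation}\label{eq:loss}
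\PP(X_n\in A,\ E_0)\ge\pi(A)-CT^2e^{-r^2/2}/n-2n^{-2}.
\end{equation}

For $n-w\le k<n$ and $k-w<j\le k$, let $E_{jk}$ be the event that $I_k'=j$,
that $G_k\in[g,g+1]$, and that all other indices drawn at steps $s,\dots,n-1$
are at most $s$. These $w^2$ events are disjoint from each other and from $E_0$.
Each has probability at least $ce^{-g^2/2}/(gn)$. We claim that
\begin{equation}\label{eq:claim}
\PP(X_n\in A\mid E_{jk})=1-o(1).
\end{equation}
Since $r/g>1$, the gain $cw^2e^{-g^2/2}/(gn)$ then dominates the losses in
\eqref{eq:loss} when $C_2$ is large. It also dominates the probability that $s$
is not regular, and the theorem follows.

To prove \eqref{eq:claim}, condition on $E_{jk}$. All steps from time $s$ on,
except step $k$, use the frozen kernel $P$. At a cost $o(1)$ we may assume that
$X_j,\dots,X_k$ is a stationary $P$-chain. With $\gamma=G_k\sqrt{h/2}$, the
point proposed at step $k$ is $Y+v$, where
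\[
Y=(1-\gamma)X_k+\xi',\quad \xi'=\gamma X_{I_k}+\sqrt{\kappa h}\zeta_k,\quad
v=\gamma(X_k-X_j).
\]
The pair $(\gamma,\xi')$ is independent of $X_k$, and $\E|\xi'|^2\le Cg^2$. Thus
\[
U(Y)\le d/2-g\ell\sqrt{d/2}+O_{\PP}(\sqrt d).
\]
The spectral inequality $I-P^t\le t(I-P)$ gives $\E|X_k-X_j|^2\le Cw$, so
$\E|v|^2=o(1)$. With probability $1-o(1)$ the proposal therefore lowers $U$ and
is accepted.

Next we show that a $P$-chain $(Y_t)$ started at $Y$ keeps its energy for $w$
steps. For a stationary $P$-chain $(Z_t)$, the increments of $U$ are symmetric
and exceed $x>0$ with probability at most $e^{-x}$. Their $L^p$ norms are thus
at most $Cp$. As in \cite{NPSS}, write $U(Z_{i+1})-U(Z_{i-1})$ as the forward
martingale difference $U(Z_{i+1})-PU(Z_i)$ minus the backward martingale
difference $U(Z_{i-1})-PU(Z_i)$. Summing over odd $i$ and using Burkholder's
inequality gives $\|U(Z_t)-U(Z_0)\|_p\le Cp^2\sqrt t$. With $p=g^3$ we get
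\[
\PP(|U(Z_t)-U(Z_0)|>\sqrt d)\le e^{-g^3},\qquad t\le w.
\]
Given $(\gamma,\xi')$, the law $\cN(\xi',(1-\gamma)^2\Gamma)$ of $Y$ has a
density with $L^2(\pi)$ norm at most $\exp(Cg^2+C|\xi'|^2)$. By the
Cauchy--Schwarz inequality, for each $t\le w$ we have
$|U(Y_t)-U(Y)|\le\sqrt d$ with probability $1-o(1)$.

Finally we compare the $P$-chain started at $Y+v$ with $(Y_t+v)$. We have
$\Delta(x+v,\xi)-\Delta(x,\xi)=\xi^\top\Gamma^{-1}v$. Rejection probabilities are
bounded below, since $\Delta\ge\nabla U\cdot\xi+m|\xi|^2/2$. As $\alpha$ and
$\sqrt\alpha$ are Lipschitz, the squared Hellinger distance between the two
transition laws is at most $Chv^\top\Gamma^{-1}\Sigma_s\Gamma^{-1}v$, uniformly
in the state. Since $X_j$ and $X_k$ have law $\pi$, this bound has mean at most
$Cg^2/d=o(1/w)$. The two paths can therefore be coupled to agree for $w$ steps
with probability $1-o(1)$. Hence $U(X_n)\le U(Y)+O_{\PP}(\sqrt d)$. Since
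$g\ell-r\to\infty$, this proves \eqref{eq:claim}.
\end{proof}

\section{Adaptive Metropolis algorithm}\label{sec:AM}

\subsection{Convergence rate of AM}
Recall that $\pi$ is centered. Define
\[
V(x)=x\cdot\nabla U(x)-d,\qquad \bar V=(-d)\vee V\wedge d.
\]
Integration by parts gives $\pi(V)=0$, and the Poincar\'e inequality gives
$\|V\|_p\le C_p\sqrt d$. Put
\[
\Sigma_*=\Gamma+\kappa I,\qquad \tau=\tr(\Sigma_*^{-1}\Gamma),\qquad
a_*=2\Phi\big(-\tfrac12\sqrt{h\tr(\Sigma_*J)}\big).
\]
Then $cd\le\tau\le d$ and $c\le a_*\le1$. The number $a_*$ has the form of the
limiting acceptance rate in \cite{RGG}. In this section
$T=\lfloor d^{1.1}\rfloor$, and $\bar\cL_n=T^{-1}\sum_{k=n}^{n+T-1}\cL_{X_k}$.

\begin{Thm}\label{thm:AM}
Consider Algorithm 2.
\begin{itemize}
\item[\rm(i)] For all $n\ge1$,
$\TV{\cL_{X_n}-\pi}\le Cd^{5/2}/n+e^{-d^c}$.
\item[\rm(ii)] For $Cd^{5/2}\le n\le e^{d^c}$,
\[
\bar\cL_n(\bar V)-\pi(\bar V)=-(1+o(1))\frac{\tau^2d}{a_*\ell^2n}
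\qquad\text{and}\qquad
\TV{\bar\cL_n-\pi}\ge\frac{cd^{5/2}}n.
\]
\end{itemize}
\end{Thm}

\begin{Coro}
The bounds \eqref{eq:main} hold for $e^{-d^c}\le\delta\le c$.
\end{Coro}
\begin{proof}
The upper bounds follow from Theorems \ref{thm:DE} and \ref{thm:AM}(i). By
Theorem \ref{thm:AM}(ii) and convexity, some $k\ge n$ has
$\TV{\cL_{X_k}-\pi}\ge cd^{5/2}/n$. Take $n=\lfloor cd^{5/2}/(2\delta)\rfloor$.
\end{proof}

\begin{Rem}
For a Gaussian target, $V(x)=x^\top\Gamma^{-1}x-d$, so the negative sign means
that AM is under-dispersed. If $\kappa$ is small compared with the eigenvalues
of $\Gamma$ and $\ell=2.38$, then $\tau\approx d$ and $a_*\ell^2\approx1.3$. The
leading term then corresponds to a relative variance deficit of about
$d^2/(1.3\,n)$.
\end{Rem}

\subsection{Proof of the upper bound}
Condition on $\F_s$, where $s$ is regular, and write $\PP_s,\E_s$ for the
conditional law and expectation. Let $\Sigma=\Sigma_s$, and let $P,q$ be the
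frozen kernel and its increment density. Define the {\it modified process} by
using
\[
y_j=X_{s+j}\ind{U(X_{s+j})\le Bd}
\]
in place of $X_{s+j}$ when updating $\bar X$ and $M$ after time $s$. It agrees
with AM as long as $U\le Bd$. Since $|y_j|^2\le Cd$, it satisfies
\begin{equation}\label{eq:crude}
\|\Sigma_{s+k}-\Sigma\|_F\le Ckd/s.
\end{equation}

Suppose that $\|\Sigma'-\Sigma\|_F\le\kappa/2$, and let $\Lambda_{\Sigma'}(\xi)$
be the density of $\cN(0,h\Sigma')$ with respect to $q$. Write
$\xi=(h\Sigma)^{1/2}\zeta$ and
\[
D=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2},\qquad
Q_D=\tfrac12(\zeta^\top D\zeta-\tr D).
\]
Gaussian integration gives $\E_q\Lambda_{\Sigma'}^2=\det(I-D^2)^{-1/2}$ and
$\E_q(\Lambda_{\Sigma'}Q_D)=\E_qQ_D^2=\frac12\|D\|_F^2$. Therefore
\begin{equation}\label{eq:LR}
\E_q\Lambda_{\Sigma'}^2\le\exp(C\|D\|_F^2),\qquad
\|\Lambda_{\Sigma'}-1-Q_D\|_{L^2(q)}\le C\|D\|_F^2.
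\end{equation}
Multiply the first bound over $t\le cs/d$ steps and use the Cauchy--Schwarz
inequality. For any event $E$ determined by these steps, the modified process
satisfies
\begin{equation}\label{eq:tilt}
\PP_s(E)\le\exp(Ct^3d^2/s^2)\,\PP^{\rm fr}(E)^{1/2},
\end{equation}
where $\PP^{\rm fr}$ is the law of the $P$-chain started at $X_s$. Choose
$t_1=\lceil Cd\log d\rceil$ so that the exponential factor in \eqref{eq:warm}
is bounded at $t=t_1$. Then, if $t_1\le cs/d$,
\begin{equation}\label{eq:onepoint}
\PP_s(X_{s+t_1}\in A)\le\exp(Cd^5\log^3d/s^2)\big(C\pi(A)^{1/4}+e^{-d/2}\big).
\end{equation}

We first obtain rough control of the sample covariance.

\begin{Lem}\label{lem:cov}
For each $n\ge d^{5/2}$, outside an event of negligible probability,
\begin{equation}\label{eq:cov}
|\bar X_n|^2\le\|M_n\|_F\le d^{0.6},\qquad\|\Sigma_n-\Sigma_*\|_*\le d^{0.8}.
\end{equation}
\end{Lem}
\begin{proof}
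For $k>k_0:=\lceil d^2\log^3d\rceil$, let $E_k$ be the event that all times in
$[k-t_1,k]$ are regular. Put
\[
Y_k=(X_kX_k^\top-\Gamma)\mathbf 1_{E_k},\qquad
\bar Y_k=\E(Y_k\mid\F_{k-t_1}),\qquad \beta_k=1+d^5\log^4d/k^2.
\]
Note that $\beta_k=o(d)$. By \eqref{eq:onepoint}, the subprobability measure
$\nu(A)=\PP(X_k\in A,E_k\mid\F_{k-t_1})$ satisfies
$\nu(A)\le Ce^{\beta_k}\pi(A)^{1/4}+e^{-d/3}$. It is supported on
$\{|x|^2\le Cd\}$.

For a matrix $0\le W\le I$, the function $f(x)=|W^{1/2}x|$ is $1$-Lipschitz and
$\pi(f^2)=\tr W\Gamma$. Concentration and integration of the tail give
$\nu((f-\sqrt{\tr W\Gamma})^2)\le C\beta_k$. Hence
\[
|\tr W\bar Y_k|\le C\big(\beta_k+\sqrt{\beta_k\tr W\Gamma}\big).
\]
We have $\tr W\Gamma\le Cd$, and $\tr W\Gamma\le C\sqrt d$ if $\|W\|_F\le1$. By
duality, $\|\bar Y_k\|_F\le C(\beta_k+\sqrt d)$ and
$\|\bar Y_k\|_*\le C\sqrt{d\beta_k}$. Now
$n^{-1}\sum_{k_0<k\le n}\beta_k\le C\sqrt d\log d$. So $n^{-1}\sum\bar Y_k$ has
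Frobenius norm at most $C\sqrt d\log d$ and nuclear norm at most
$Cd^{3/4}\log d$.

Split $\sum(Y_k-\bar Y_k)$ by the residue of $k$ modulo $t_1$. This gives $t_1$
martingales whose increments have Frobenius norm at most $Cd$. A Hilbert space
valued martingale with $j$ increments of norm at most $b$ has norm greater than
$x$ with probability at most $2e^{-x^2/(2jb^2)}$ \cite{Pin}. So, outside a
negligible event, $n^{-1}\sum(Y_k-\bar Y_k)$ has Frobenius norm at most
$d^{1.01}\sqrt{t_1/n}\le d^{0.27}$. Its nuclear norm is then at most $d^{0.77}$.

It remains to bound the terms of $M_n-\Gamma$ that were left out, and we may do
so on $\{N=\infty\}$. Those with $k\le k_0$ have total nuclear norm at most
$Cdk_0/n\le C\sqrt d\log^3d$. The total nuclear norm of those for which $E_k$
fails has negligible expectation, by Lemma \ref{lem:stable} and the
Cauchy--Schwarz inequality. Finally $\|\Gamma\|_F\le C\sqrt d$ and
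$\bar X_n\bar X_n^\top\le M_n$, and \eqref{eq:cov} follows.
\end{proof}

A comparison of whole paths, such as \eqref{eq:tilt}, loses logarithmic
factors. The next lemma avoids this by following only the one-time marginals.
This idea is familiar for diffusions \cite{Gy,La}.

\begin{Lem}\label{lem:window}
Let $s\ge Cd^{5/2}$ be regular and satisfy \eqref{eq:cov}. For the modified
process, let $\mu_k$ be the law of $X_{s+k}$ under $\PP_s$, and define
\begin{align*}
W_k(x)&=\E_s(\Sigma_{s+k}-\Sigma\mid X_{s+k}=x),\\
w_k(x,\xi)&=\E_s(\Lambda_{\Sigma_{s+k}}(\xi)-1\mid X_{s+k}=x).
\end{align*}
\begin{itemize}
\item[\rm(a)] For $k\le2T$ and $x$ outside a set of negligible $\mu_k$-measure,
\[
\|W_k(x)\|_F+\|w_k(x,\cdot)\|_{L^2(q)}\le Cd^2/s.
\]
Moreover, $w_k(x,\cdot)$ is within $o(d^2/s)$ in $L^2(q)$ of a function of the
form $Q_D$.
\item[\rm(b)] For $T\le k\le2T$ there is a probability density $f_k$ such that
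$\TV{\mu_k-f_k\pi}$ is negligible and $\|f_k-1\|_2\le Cd^{5/2}/s+e^{-d^c}$.
\end{itemize}
\end{Lem}
\begin{proof}
(a) This part uses only $s\ge d^{5/2}$. We have
$|\bar X_{s+k}-\bar X_s|\le Ck\sqrt d/s$. Together with \eqref{eq:cov}, this gives
\begin{equation}\label{eq:recent}
\Big\|\Sigma_{s+k}-\Sigma-\frac1{s+k}\sum_{j=1}^ky_jy_j^\top\Big\|_F
\le\frac{CTd^{0.8}}s\le\frac{d^2}s.
\end{equation}
Fix $j\le k$. Write $\E_s(y_jy_j^\top\mid X_{s+k}=x)=b(x)A(x)$, with $b(x)\ge0$,
$A(x)\ge0$ and $\|A(x)\|_F=1$ for every $x$. Then
\[
b(X_{s+k})=\E_s\big(y_j^\top A(X_{s+k})y_j\mid X_{s+k}\big).
\]
With $c$ as in \eqref{eq:warm} and a large constant $C_3$, put
\[
\beta=C_3\big(de^{-cj/d}+de^{-c(k-j)/d}+\sqrt d\big),\qquad
E=\{y_j^\top A(X_{s+k})y_j>\beta\}.
\]
We claim that $\PP_s(E)$ is negligible. If $j<t_0$ or $k-j<t_0$, then $E$ is
empty. Otherwise let $E_z=\{x:z^\top A(x)z>\beta\}$. Since
$\tr(A(x)\Gamma)\le C\sqrt d\le\beta/4$, concentration gives
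$\pi\{z:x\in E_z\}\le e^{-m\beta/8}$ for every $x$. By Fubini's theorem, the set
$\mathcal Z=\{z:\pi(E_z)>e^{-m\beta/16}\}$ has
$\pi(\mathcal Z)\le e^{-m\beta/16}$. Two applications of \eqref{eq:warm} yield
\[
\PP^{\rm fr}(E)\le P^j(X_s,\mathcal Z)
+\sup_{z\notin\mathcal Z,\ U(z)\le Bd}P^{k-j}(z,E_z)\le e^{-\sqrt d}.
\]
The prefactor in \eqref{eq:tilt} is at most $\exp(Cd^{0.3})$, so the claim
follows.

Now $b(X_{s+k})\le\beta+Cd\,\PP_s(E\mid X_{s+k})$, which is at most $\beta+1$
outside a negligible event. The sum of $\beta+1$ over $j$ is at most
$C(d^2+T\sqrt d)\le Cd^2$. With \eqref{eq:recent}, this bounds $W_k$. By
\eqref{eq:crude} and \eqref{eq:LR}, $w_k(x,\cdot)$ is within
$C(Td/s)^2=o(d^2/s)$ of $Q_D$, where $D=\Sigma^{-1/2}W_k(x)\Sigma^{-1/2}$. This
proves (a).

(b) We have $\mu_{k+1}=\mu_kR_k$, where the kernel $R_k(x,\cdot)$ proposes $\xi$
with density $q(\xi)(1+w_k(x,\xi))$ and accepts with probability
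$\alpha(\Delta(x,\xi))$. Replace $w_k(x,\cdot)$ by zero on the exceptional set
in (a). Call the result $\tilde w_k$ and the corresponding kernel $\tilde R_k$.
Then $\TV{\mu_{k+1}-\mu_k\tilde R_k}$ is negligible, and
$\|\tilde w_k(x,\cdot)\|_{L^2(q)}\le\varepsilon:=Cd^2/s$ for all $x$.

Let $M=\exp(d^{0.05})$. A positive set of the signed measure $\mu_{t_1}-M\pi$
has $\pi$-measure at most $1/M$. By \eqref{eq:onepoint}, its $\mu_{t_1}$-measure
is negligible. So $\mu_{t_1}$ is negligibly close to a law $f_{t_1}\pi$ with
$f_{t_1}\le2M$. Define $f_{k+1}\pi=(f_k\pi)\tilde R_k$ for $k\ge t_1$. Then
$\TV{\mu_k-f_k\pi}$ is negligible for $t_1\le k\le2T$.

Write $f_{k+1}=Pf_k+e_k$. With $X\sim\pi$ and $\xi\sim q$ independent, every
bounded $F$ satisfies
\[
\pi(e_kF)=\E\big[f_k(X)\tilde w_k(X,\xi)\alpha(\Delta)(F(X+\xi)-F(X))\big]
\le\varepsilon\|f_k\|_2\sqrt{2\cE(F)}.
\]
In particular $\|e_k\|_2^2\le2\varepsilon^2\|f_k\|_2^2$, and the inequality
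extends to $F\in L^2(\pi)$. Put $\chi_k=\|f_k-1\|_2^2$. By positivity,
$\|Pf_k-1\|_2^2\le\chi_k-\cE(f_k)$ and $\cE(Pf_k)\le\cE(f_k)$. Hence
\begin{align*}
\chi_{k+1}&\le\chi_k-\cE(f_k)+2\varepsilon\|f_k\|_2\sqrt{2\cE(f_k)}
+2\varepsilon^2\|f_k\|_2^2\\
&\le\chi_k-\tfrac12\cE(f_k)+6\varepsilon^2(1+\chi_k).
\end{align*}
If $s/d^{5/2}$ exceeds a large constant, then $\varepsilon^2d$ is small. Lemma
\ref{lem:frozen} then gives $\chi_{k+1}\le(1-c/d)\chi_k+6\varepsilon^2$. For
$k\ge T$ we conclude that $\chi_k\le Cd\varepsilon^2+4M^2e^{-cd^{0.1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AM}(i)]
The bound is trivial for $n\le Cd^{5/2}$. Otherwise apply Lemma
\ref{lem:window}(b) with $s=n-T$ and $k=T$. By Lemmas \ref{lem:stable} and
\ref{lem:cov}, outside a negligible event its hypotheses hold and the modified
process agrees with AM up to time $s+2T$.
\end{proof}

\subsection{Proof of the lower bound}
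We keep the setting of Lemma \ref{lem:window}. We shall construct a function
whose drift under $P$ is nearly a multiple of $V$, and balance this drift
against the change caused by adaptation. Put
\[
H=h\Sigma,\qquad\sigma_0^2=\tr(HJ),\qquad r_0=\sigma_0^2/2,\qquad
a_0=2\Phi(-\sigma_0/2).
\]
Then $c\le\sigma_0\le C$. With $\alpha'(t)=-e^{-t}\ind{t>0}$, define
\[
\lambda=\frac{\int_0^\infty t\,\varphi_{r_0,\sigma_0}(-t)\,{\rm d}t}
{\int_0^\infty t^2\varphi_{r_0,\sigma_0}(-t)\,{\rm d}t},\qquad
\omega(t)=\alpha(t)+2\alpha'(t)+\lambda t\alpha(t).
\]
The function $\omega$ is Lipschitz apart from a jump at zero. Let
$\Omega(\sigma,r)=\E\,\omega(r+\sigma Z)$, where $Z\sim\cN(0,1)$. For
$\sigma>0$, \eqref{eq:flip} gives
\[
\Omega(\sigma,r)=\int_0^\infty(1-\lambda t)\big(1-e^{t(2r/\sigma^2-1)}\big)
\varphi_{r,\sigma}(-t)\,{\rm d}t .
\]
Thus $\Omega$ vanishes on the curve $r=\sigma^2/2$. The choice of $\lambda$
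makes $\partial_r\Omega$ vanish at $(\sigma_0,r_0)$, so $\partial_\sigma\Omega$
vanishes there too. Since $\Omega$ grows at most linearly, for all real
$\sigma,r$,
\begin{equation}\label{eq:Omega}
|\Omega(\sigma,r)|\le C\big((\sigma-\sigma_0)^2+(r-r_0)^2\big).
\end{equation}
The equation $\partial_\sigma\Omega(\sigma_0,r_0)=0$ can also be written as
\begin{equation}\label{eq:orth}
\E[(Z^2-1)\,\omega(r_0+\sigma_0Z)]=0.
\end{equation}

For positive definite $\Sigma'$, let $P_{\Sigma'}$ be the Metropolis kernel with
increments $\cN(0,h\Sigma')$. With $z=x+\xi$ and $\Delta=\Delta(x,\xi)$, set
\begin{align*}
F_{\Sigma'}(x)&=\ell^{-2}x^\top\Sigma'^{-1}x+\lambda U(x),\\
\Theta(x,\xi)&=\omega(\Delta)
+d^{-1}\alpha'(\Delta)\big(2V(z)-\xi\cdot\nabla U(z)\big).
\end{align*}
The increment of the quadratic part of $F_{\Sigma'}$ is
$d^{-1}(x+z)^\top(h\Sigma')^{-1}\xi$. The divergence in $\xi$ of
$\alpha(\Delta)(x+z)$ is
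$d\,\alpha(\Delta)+\alpha'(\Delta)(2z-\xi)\cdot\nabla U(z)$. Gaussian
integration by parts therefore gives the exact identity
\begin{equation}\label{eq:stein}
(P_{\Sigma'}-I)F_{\Sigma'}(x)=\E_{\xi\sim\cN(0,h\Sigma')}\Theta(x,\xi).
\end{equation}
The function $\Theta$ does not depend on $\Sigma'$. Put
$\bar\Theta(x)=\E_q\Theta(x,\xi)$. By \eqref{eq:stein} with $\Sigma'=\Sigma$, we
have $\pi(\bar\Theta)=0$.

\begin{Lem}\label{lem:Theta}
Let $X\sim\pi$ and $\xi\sim q$ be independent. Put
$u=\nabla U(X)^\top H\nabla U(X)$ and $Z=\nabla U(X)\cdot\xi/\sqrt u$. Then
\[
\|\Theta(X,\xi)-\omega(r_0+\sigma_0Z)\|_2=o(1),\qquad
\|\bar\Theta+a_0V/d\|_2=o(d^{-1/2}).
\]
\end{Lem}

We prove this lemma after completing the proof of the theorem.

\begin{proof}[Proof of Theorem \ref{thm:AM}(ii)]
Let $s=n-T$ and $T\le k\le2T$. Take the exponent in $n\le e^{d^c}$ so small that
all negligible quantities below are $o(1/n)$. Then
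$\|f_k-1\|_2\le Cd^{5/2}/s\le C$. Upward increments of $U$ have exponential
tails, so each fixed moment of $\mu_k$ is bounded by a power of $d$. The same
holds for $f_k\pi$. We may therefore replace $\mu_k$ by $f_k\pi$, and $w_k$ by
$\tilde w_k$, in the expectations below, with negligible error.

Put $A_k=\E_sF_{\Sigma_{s+k}}(X_{s+k})$. For $k<2T$ and $i=s+k$,
\eqref{eq:stein} gives
\begin{equation}\label{eq:balance}
A_{k+1}-A_k=\E_s\Theta(X_i,\xi_i)
+\ell^{-2}\E_s\big[X_{i+1}^\top(\Sigma_{i+1}^{-1}-\Sigma_i^{-1})X_{i+1}\big].
\end{equation}

Up to a negligible error, the first term equals
\[
\pi(f_k\bar\Theta)+\E[f_k(X)\tilde w_k(X,\xi)\Theta(X,\xi)].
\]
Given $X$ and $Z$, the conditional mean of any $Q_D$ is a multiple of $Z^2-1$,
with a coefficient that does not depend on $Z$. By \eqref{eq:orth}, for fixed
$X$ the function $Q_D$ is orthogonal to $\omega(r_0+\sigma_0Z)$ in $L^2(q)$.
Lemmas \ref{lem:window} and \ref{lem:Theta} now show that the second summand is
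$o(d^2/s)$. Since $\bar\Theta$ and $V$ have mean zero under $\pi$, the same
lemmas give
\begin{equation}\label{eq:first}
\E_s\Theta(X_i,\xi_i)=-\frac{a_0}d\pi(f_kV)+o(d^2/s).
\end{equation}

For the second term of \eqref{eq:balance}, write $x=X_{i+1}$. Outside a
negligible event $U(x)\le Bd$, and then
\[
\Sigma_{i+1}-\Sigma_i=\frac i{(i+1)^2}(x-\bar X_i)(x-\bar X_i)^\top
-\frac{S_i}{i+1}=\frac{xx^\top}s+o(d/s)
\]
in operator norm, because $|\bar X_i|^2+\|S_i\|\le Cd^{0.6}$. By
\eqref{eq:crude}, $\Sigma_i^{-1}$ and $\Sigma_{i+1}^{-1}$ both equal
$\Sigma^{-1}+o(1)$ in operator norm. Hence
\[
x^\top(\Sigma_{i+1}^{-1}-\Sigma_i^{-1})x
=-(x^\top\Sigma^{-1}x)^2/s+o(d^2/s).
\]
By the Poincar\'e inequality in $L^4$, we have
$x^\top\Sigma^{-1}x=\tr(\Sigma^{-1}\Gamma)+O(\sqrt d)$ in $L^2(f_{k+1}\pi)$. By
\eqref{eq:cov}, $\tr(\Sigma^{-1}\Gamma)=\tau+o(d)$ and $a_0=a_*+o(1)$. Together
with \eqref{eq:first}, this gives
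\begin{equation}\label{eq:increment}
A_{k+1}-A_k=-\frac{a_0}d\pi(f_kV)-\frac{\tau^2}{\ell^2s}+o(d^2/s).
\end{equation}

Next we bound $A_k$ itself. Expanding $\Sigma_{s+k}^{-1}$ around $\Sigma^{-1}$
and using Lemma \ref{lem:window}(a),
\[
|A_k-\mu_k(F_\Sigma)|\le C\int|x|^2\big(\|W_k(x)\|+(Td/s)^2\big)\mu_k({\rm d}x)
\le Cd^3/s.
\]
Since $\Var_\pi F_\Sigma\le Cd$, also
$|\mu_k(F_\Sigma)-\pi(F_\Sigma)|\le Cd^3/s$. Thus
$A_{2T}-A_T=O(d^3/s)=o(Td^2/s)$. Summing \eqref{eq:increment} yields
\[
\frac1T\sum_{k=T}^{2T-1}\pi(f_kV)=-(1+o(1))\frac{\tau^2d}{a_*\ell^2n}.
\]

For $1\le R\le\sqrt d$, let $V_R$ be $V$ truncated at $\pm R\sqrt d$. Since
$|V-V_R|\le V^2/(R\sqrt d)$, we have $|\pi((f_k-1)(V-V_R))|\le Cd^3/(Rn)$. As
$V_R$ is bounded, we can remove the conditioning and the modification as in the
proof of (i). We obtain
\[
\bar\cL_n(V_R)-\pi(V_R)=-\frac{\tau^2d}{a_*\ell^2n}
+\big(o(1)+O(1/R)\big)\frac{d^3}n.
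\]
The choice $R=\sqrt d$ gives the first assertion. For the second, take $R$ to be
a large constant and divide by $2R\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Theta}]
Put $\rho=\|H\|_F$. By \eqref{eq:cov}, $\rho\le Cd^{-0.4}$. Also $\tr H\le C$.
Write $O_*(\rho)$ for a random variable whose $L^p$ norm is at most $C_p\rho$
for every finite $p$.

{\it Step 1: concentration under $\pi$.} The vector field $v=H\nabla U$ is
$L\rho$-Lipschitz and $\pi(|v|^2)=\tr(H^2J)\le L\rho^2$. By concentration,
$\pi(e^{c|v|^2/\rho^2})\le C$. Since $|\nabla u|\le2L|v|$ and
$\pi(u)=\sigma_0^2$, the Poincar\'e inequality gives $u=\sigma_0^2+O_*(\rho)$.
Also $\sqrt u$ is $L\sqrt\rho$-Lipschitz, so $\pi(e^{2u})\le C$.

Let $b=\tr(H\nabla^2U)$. For $\theta=\pm c/\rho$ with $c$ small, the map
$x\mapsto x-\theta v(x)$ is a diffeomorphism. Changing variables,
\begin{align*}
1&=\int e^{U(x)-U(x-\theta v(x))}\det(I-\theta H\nabla^2U(x))\,\pi({\rm d}x)\\
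&\ge\pi\big(\exp\{\theta(u-b)-L\theta^2|v|^2/2-L^2\theta^2\rho^2\}\big).
\end{align*}
By the Cauchy--Schwarz inequality, $\pi(e^{\theta(u-b)/2})\le C$ for both signs
of $\theta$. So $b=\sigma_0^2+O_*(\rho)$. Given $X$, the Gaussian quadratic form
$\xi^\top\nabla^2U(X)\xi$ has mean $b$ and variance at most $2L^2\rho^2$.
Therefore
\begin{equation}\label{eq:quad}
\xi^\top\nabla^2U(X)\xi=\sigma_0^2+O_*(\rho).
\end{equation}

{\it Step 2: the energy increment.} For $F\ge0$ and $0\le t\le1$, a translation
and the convexity of $U$ give
\begin{equation}\label{eq:shift}
\E F(X+t\xi,\xi)\le\E[F(X,\xi)e^{t\nabla U(X)\cdot\xi}]
\le\pi(e^{2u})^{1/2}\|F(X,\xi)\|_2.
\end{equation}
Apply this to powers of $|\xi^\top\nabla^2U(x)\xi-\sigma_0^2|$. By
\eqref{eq:quad} and Taylor's formula,
\begin{equation}\label{eq:Delta}
\Delta=\sqrt uZ+\int_0^1(1-t)\,\xi^\top\nabla^2U(X+t\xi)\xi\,{\rm d}t
=r_0+\sigma_0Z+O_*(\rho).
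\end{equation}
In the same way, \eqref{eq:shift} gives
\[
\|V(X+\xi)-V(X)\|_2\le C\|\nabla V(X)\cdot\xi\|_4\le C\sqrt{\rho d}=o(\sqrt d).
\]
Moreover $\|\xi\cdot\nabla U(X+\xi)\|_2\le C$.

The variable $Z$ is standard normal and independent of $X$. The functions
$\omega$ and $\alpha'$ are Lipschitz apart from one jump. By \eqref{eq:Delta},
replacing $\Delta$ by $r_0+\sigma_0Z$ in either function causes an error $o(1)$
in $L^4$. Consequently, in $L^2$,
\[
\Theta(X,\xi)=\omega(\Delta)+\frac2d\alpha'(r_0+\sigma_0Z)V(X)+o(d^{-1/2}),
\]
and the first assertion follows. By \eqref{eq:flip},
$2\E\alpha'(r_0+\sigma_0Z)=-a_0$. For the second assertion it thus remains to
show that $\|\E(\omega(\Delta)\mid X)\|_2=o(d^{-1/2})$.

{\it Step 3: cancellation.} Let $e=H\nabla U(X)/\sqrt u$ and
$\xi_\perp=\xi-Ze$. Then $Z$ is independent of $(X,\xi_\perp)$. We always have
$|e|^2\le\rho$, and $|e|\le2|v|/\sigma_0$ when $u\ge\sigma_0^2/4$. Step 1
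therefore gives $|e|=O_*(\rho)$. Put $r=\Delta(X,\xi_\perp)$ and
$\sigma=e\cdot\nabla U(X+\xi_\perp)$. Both are functions of $(X,\xi_\perp)$, and
\[
|\Delta-r-\sigma Z|\le L|e|^2Z^2,\qquad|\sigma-\sqrt u|\le L|e||\xi_\perp|.
\]
Hence $\sigma=\sigma_0+O_*(\rho)$, and by \eqref{eq:Delta} also
$r=r_0+O_*(\rho)$.

Condition on $(X,\xi_\perp)$. If $\sigma\ge\sigma_0/2$, the probability that
$\Delta$ and $r+\sigma Z$ have different signs is at most
$C|e|^2\log^2d+\PP(|Z|>\log d)$. The event $\{\sigma<\sigma_0/2\}$ has
probability at most $C_p\rho^p$ for every $p$. It follows that
\[
\big\|\E(\omega(\Delta)\mid X,\xi_\perp)-\Omega(\sigma,r)\big\|_2
\le C\rho^2\log^2d.
\]
By \eqref{eq:Omega}, $\|\Omega(\sigma,r)\|_2\le C\rho^2$. Since
$\rho^2\log^2d=o(d^{-1/2})$, the proof is complete.
\end{proof}

\end{document}
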